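# Limits to Inference in Partially Linear Models with Composite Nuisance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown (2024a) obtains $\sqrt n$-inference in a partially linear model from deep neural network (DNN) first stages that converge faster than $n^{-1/4}$. I ask how far any procedure can weaken this requirement when the nuisance functions are compositions $g\circ h$, where $h$ is a $p$-smooth function of $d$ covariates and $g$ is a $q$-smooth function of one variable. For bounded, geometrically $\beta$-mixing data with uniformly distributed covariates and $p\le d$, I find the minimax rate for the linear coefficient up to logarithmic factors. When $2\le p\le d$, the critical first stage rate for $\sqrt n$-estimation is $n^{-1/4}$ if $q\le1$, is $n^{-1/(2q+2)}$ if $1\le q\le2$, and takes the familiar Hölder value $n^{-1/6}$ if $q\ge2$. In the first case, Brown's estimator with a retuned width is rate optimal up to logarithms, so no higher-order bias correction can improve its exponent. The lower bound already holds for i.i.d. data with a binary outcome and a binary treatment.

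## 1 Introduction

Since Engle et al. (1986) and Robinson (1988), a main attraction of the partially linear model has been that its coefficient can be estimated at the parametric rate even though its nuisance functions cannot. The model is
$$
Y_t=D_t\theta_0+f_0(X_t)+u_t,\qquad \mathbb E[u_t\mid D_t,X_t]=0,\tag{1}
$$
and one observes $Z_t=(Y_t,D_t,X_t)$ for $t=1,\dots,n$. Brown (2024a) proves that Robinson's estimator with DNN first stages is $\sqrt n$-consistent and asymptotically normal under geometric $\beta$-mixing, without sample splitting. As in the i.i.d. theory (Chernozhukov et al., 2018; Farrell et al., 2021), the remainder is of second order in the first stage errors. He therefore asks these errors to be $o(n^{-1/4})$.

Brown works with Hölder classes, where this requirement is a limitation of the estimator. If the covariate density is known, a second-order correction achieves the $\sqrt n$ rate once the smoothness exceeds $d/4$, which corresponds to a first stage rate of $n^{-1/6}$ (Robins et al., 2008, 2009). Brown contrasts his assumption with the compositional assumptions of Schmidt-Hieber (2020) and Kohler and Langer (2021). Those assumptions are the usual theoretical reason for choosing a DNN, so it matters whether they leave the same room for improvement.

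I answer this question for the basic composite class, with nuisance functions $g\circ h$, inner smoothness $p\le d$ and outer smoothness $q$. For bounded, geometrically mixing data with uniform covariates, the minimax rate for $\theta_0$ is, up to logarithms,
$$
\max\{n^{-1/2},r_n\},\qquad r_n:=n^{-2\tau/(2\tau+d)},\qquad
\tau:=\begin{cases}2\min\{p,q,pq\},&p\le2,\\ p\min\{q,2\},&p\ge2.\end{cases}\tag{2}
$$
For example, take $d=7$ and $p=3$. For every $q\ge1$ the nuisance functions can be learned at the same rate, $n^{-3/13}$. Yet uniform $\sqrt n$-estimation of $\theta_0$ is possible if $q>7/6$ and impossible if $q<7/6$. At $q=1$ no estimator improves on the squared first stage rate $n^{-6/13}$.

These results bear on two literatures. The first studies the optimality of debiased machine learning. Balakrishnan et al. (2023) show that first-order estimators are optimal when only the accuracy of the first stage is known. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) sharpen such black-box results for model (1), and Gu (2026) derives attainable rates for composition classes. A black-box lower bound does not settle the question for a specified class, as the Hölder case shows. Sparse models are specified classes in which a barrier of this kind is known (Cai and Guo, 2017; Bradic et al., 2019). To my knowledge, it has not been established for a composition class of fixed dimension.

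The second literature concerns composite functions and quadratic functionals. Juditsky et al. (2009) and Schmidt-Hieber (2020) study estimation of $g\circ h$ itself. Bickel and Ritov (1988) and Robins et al. (2008, 2009) treat quadratic functionals on Hölder classes. Their arguments essentially give the upper bound in (2) for $p\le 2$, and the restriction $\tau\le2p\min\{q,1\}$. The two new ingredients here are a lower bound giving $\tau\le q\max\{p,2\}$, and an estimator that attains (2) when $p>2$ and $q>1$.

**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1]^d)$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ to sample averages. $\Pi_U$ is the orthogonal projection onto $U$. For $s>0$ and $r=\lceil s\rceil-1$, the Hölder norm of $\phi:\mathbb R^k\to\mathbb R$ is
$$
\|\phi\|_{(s)}:=\max_{|\alpha|\le r}\|\partial^\alpha\phi\|_\infty+\max_{|\alpha|=r}\sup_{x\ne y}\frac{|\partial^\alpha\phi(x)-\partial^\alpha\phi(y)|}{|x-y|^{s-r}} .
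$$
Positive constants $c,C$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, do not depend on $n$ or on the law of the data. Every $O_P$ statement is uniform over the laws under consideration.

## 2 Minimax Rates in Partially Linear Models

Write $m_0(x)=\mathbb E[D_t\mid X_t=x]$, $\ell_0(x)=\mathbb E[Y_t\mid X_t=x]$ and $v_t=D_t-m_0(X_t)$. Model (1) gives $Y_t-\ell_0(X_t)=\theta_0v_t+u_t$, and hence
$$
\theta_0=\frac{\mathbb E[D_tY_t]-\mathbb E[m_0(X_t)\ell_0(X_t)]}{\mathbb E[D_t^2]-\mathbb E[m_0(X_t)^2]}.\tag{3}
$$
Given first stage estimators $\hat m$ and $\hat\ell$ computed on the full sample, the estimator studied by Brown (2024a) is
$$
\hat\theta=\langle D-\hat m,\,Y-\hat\ell\rangle_n\big/\|D-\hat m\|_n^2 .
$$

### 2.1 First Stage Estimation of Composite Functions

Fix $B>0$, and define the following class of functions on $[0,1]^d$:
$$
\mathcal C(p,q):=\big\{g\circ h:\ h:\mathbb R^d\to\mathbb R,\ g:\mathbb R\to\mathbb R,\ \|h\|_{(p)}\le B,\ \|g\|_{(q)}\le B\big\}.
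$$

**Assumption 1.** For fixed $C_\beta,c_\beta>0$ and $\nu\in(0,1)$:

1. $\{Z_t\}$ is strictly stationary, satisfies (1), and has $\beta$-mixing coefficients $\beta(j)\le C_\beta e^{-c_\beta j}$.
2. $Y_t,D_t\in[-1,1]$, $X_t\in[0,1]^d$, and $\mathbb E[v_t^2]\ge\nu$.
3. $m_0,\ell_0\in\mathcal C(p,q)$.

Part 1 is Brown's dependence condition. Part 2 restricts his setting to bounded outcomes. Part 3 replaces his Hölder condition, and allows the two nuisance functions to have different inner and outer components.

Set
$$
p^*:=p\min\{q,1\},\qquad \epsilon_n:=n^{-p^*/(2p^*+d)} .
$$
For $p\le d$, this is the minimax $L^2$ regression rate for such compositions, up to logarithms (Schmidt-Hieber, 2020). I call it the first stage rate.

Let $\mathcal F_n$ consist of the fully connected ReLU networks that are bounded by 2 on $[0,1]^d$ and have $\lceil C_0\log n\rceil$ hidden layers of width $H_n\asymp n^{d/(4p^*+2d)}$. The weights are unrestricted, and $C_0$ is a sufficiently large constant. Let $\hat m$ and $\hat\ell$ minimize $\|D-f\|_n^2$ and $\|Y-f\|_n^2$ over $\mathcal F_n$, up to an optimization error $O_P(\epsilon_n^2)$.

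**Proposition 1.** *Suppose Assumption 1 holds and $p\le d$. Then*
$$
\hat\theta-\theta_0=\frac{\langle v,u\rangle_n}{\mathbb E[v_t^2]}+O_P(\epsilon_n^2\log^6n)=O_P\big(n^{-1/2}+\epsilon_n^2\log^6n\big).
$$

This benchmark is a routine extension of Brown (2024a,b), and Appendix C gives a short proof. It needs no knowledge of the covariate distribution. The question is whether the term $\epsilon_n^2$ can be reduced.

### 2.2 A Lower Bound for All Estimators

**Assumption 2.** $X_t$ is uniformly distributed on $[0,1]^d$.

Imposing Assumption 2 makes a lower bound stronger, because the difficulty cannot then be attributed to an unknown or irregular design.

**Theorem 1.** *Let $d\ge1$ and $p,q>0$, with $p\neq2$. There is $c>0$ such that, for all large $n$ and every estimator $\check\theta$, some i.i.d. law satisfying Assumptions 1 and 2, with $Y_t,D_t\in\{-1,1\}$, has*
$$
\mathbb P\Big(|\check\theta-\theta_0|\ge c\max\{n^{-1/2},r_n\}\Big)\ge\frac14 .
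$$
*For $p=2$ the same holds with $(n\log^{d+1}n)^{-2\tau/(2\tau+d)}$ in place of $r_n$.*

If $p\ge2$ and $q\le1$, then $\tau=p^*$ and $r_n=\epsilon_n^2$. This gives the following.

**Corollary 1.** *Let $2\le p\le d$ and $q\le1$. Then $\hat\theta$ is minimax rate optimal up to logarithmic factors under Assumption 1, with or without Assumption 2.*

Theorem 1 passes to every hierarchical class that contains $\mathcal C(p,q)$. Corollary 1 covers $q=1$, so it does not rely on components that fail to be Lipschitz.

The intuition is as follows. The least favorable nuisance functions are frequency-modulated waves $F=\delta^q\cos(h/\delta)$. Their local frequencies range up to $1/\delta$, so together they occupy a linear space of dimension about $\delta^{-d}$. A quadratic statistic detects them when $n\|F\|^2\gtrsim\delta^{-d/2}$. A search over $h$ detects them when $n\|F\|^2\gtrsim\delta^{-d/p}$, which is the better of the two methods for $p>2$. The proof randomizes the gradient of $h$ at every dyadic scale, and shows that no test improves on both methods.

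### 2.3 Attaining the Bound

Outside the region $p\ge2$, $q\le1$, the rate $r_n$ is polynomially smaller than $\epsilon_n^2$. The next result shows that this gain can be realized.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $p\le d$. There is an estimator $\tilde\theta$, depending on $(d,p,q,B,\nu)$, such that*
$$
\tilde\theta-\theta_0=O_P\big(n^{-1/2}+r_n\log^Cn\big).
$$

By (3), the task is to estimate squared norms of regression functions. The estimator maximizes an estimate of $\|\Pi_Wf\|^2$ over a family of subspaces $W$, as in Laurent and Massart (2000). Searching over $e^k$ subspaces of dimension $N\ge k$ costs about $\sqrt{Nk}/n$.

To control this cost, I split $g$ into frequency bands. When $q>1$, a low-frequency band needs a large subspace but only a coarse guess of $h$. A high-frequency band needs an accurate guess of $h$ but a smaller subspace. The product $Nk$ is then small enough in every band. The search is exhaustive, and I make no claim of computational efficiency.

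For $p\ge2$ we have $\tau=\bar q\,p^*$, where $\bar q:=\min\{\max\{q,1\},2\}$. Comparing $\tau$ with $d/2$ in Theorems 1 and 2 gives the critical first stage rate.

**Corollary 2.** *Let $2\le p\le d$ and write $\epsilon_n=n^{-\kappa}$. Under Assumptions 1 and 2, a uniformly $\sqrt n$-consistent estimator of $\theta_0$ exists if $\kappa>1/(2\bar q+2)$. None exists if $\kappa<1/(2\bar q+2)$.*

## 3 Conclusion

For composite nuisance functions with $2\le p\le d$ and $q\le1$, the exponent $1/4$ in Brown's first stage requirement cannot be lowered by any method. With uniform covariates, a smoother outer function lowers the critical exponent continuously, until it reaches $1/6$ at $q=2$. Knowing how fast a DNN can learn the nuisance functions is therefore not enough to decide whether $\sqrt n$-estimation is possible.

Several cases remain open. The logarithmic factors leave $\sqrt n$-estimability undecided at $\tau=d/2$. Theorem 2 uses knowledge of the covariate distribution. For $p>d$ and $q>1/2$, the $\sqrt n$ rate follows from the case $p=d$, but I have not determined the minimax rate for $p>d$ and $q\le1/2$.

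# Appendices

## A Proof of Theorem 1

The proof uses three lemmas. The first reduces the problem to bounding the characteristic function of a random phase. The other two construct suitable phases.

### A.1 Reduction to a Random Phase

For a random function $\Theta$ on $[0,1]^d$ and $k\ge1$, define
$$
I_k:=\max_{z\in\{\pm1,\pm2\}^k}\int_{([0,1]^d)^k}\Big|\mathbb E\exp\Big(\mathrm i\sum_{i=1}^kz_i\Theta(x_i)\Big)\Big|^2dx_1\cdots dx_k .
$$

**Lemma 1.** *Let $0<A\le\min\{1/4,\sqrt{1-\nu}\}$ and $\varepsilon>0$. Suppose that $A\cos\Theta\in\mathcal C(p,q)$ for every realization of $\Theta$, that $I_k\le(k\varepsilon)^k$ for all $k$, and that $6enA^2\varepsilon\le1$. Then every estimator has error at least $A^2/4$, with probability at least $1/4$, under some i.i.d. law with binary $Y_t,D_t$ that satisfies Assumptions 1 and 2.*

*Proof.* Put $F=A\cos\Theta$, $\theta_1=-A^2/(2-A^2)$, and
$$
G=\theta_1+(1-\theta_1)F^2=|\theta_1|\cos2\Theta .
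$$
Under $P_\Theta$, let $X$ be uniform and let
$$
\mathbb P(D=a,Y=b\mid X=x)=\tfrac14\{1+aF(x)+bF(x)+abG(x)\},\qquad a,b\in\{-1,1\}.\tag{4}
$$
These probabilities are positive, and $m_0=\ell_0=F$. Moreover,
$$
\operatorname{Cov}(D,Y\mid X)=G-F^2=\theta_1(1-F^2)=\theta_1\operatorname{Var}(D\mid X).
$$
Since $D$ is binary, $\mathbb E[Y\mid D,X]=\theta_1D+(1-\theta_1)F(X)$. Also $\mathbb E[v^2]\ge1-A^2\ge\nu$. Thus both assumptions hold with coefficient $\theta_1$. Let $P_0$ be (4) with $F=G=0$, which has coefficient zero.

Let $\chi^2$ be the chi-square divergence of the mixture $\mathbb E P_\Theta^{\otimes n}$ from $P_0^{\otimes n}$. With primes denoting an independent copy,
$$
1+\chi^2=\mathbb E\big(1+2\langle F,F'\rangle+\langle G,G'\rangle\big)^n .
$$
Put $w_1=2A^2$ and $w_2=\theta_1^2\le A^2$. Expanding the power and applying Fubini's theorem gives
$$
\chi^2=\sum_{k=1}^n\binom nk\sum_{r\in\{1,2\}^k}\Big(\prod_{i=1}^kw_{r_i}\Big)\int\Big(\mathbb E\prod_{i=1}^k\cos\big(r_i\Theta(x_i)\big)\Big)^2dx .
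$$
The product of cosines is the average of $\exp(\mathrm i\sum_i\pm r_i\Theta(x_i))$ over all choices of signs. By Jensen's inequality, each integral is at most $I_k$. Using $k!\ge(k/e)^k$,
$$
\chi^2\le\sum_{k\ge1}\frac{(3nA^2)^k}{k!}I_k\le\sum_{k\ge1}(3enA^2\varepsilon)^k\le1 .
$$
The total variation distance is therefore at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. Apply this to the test that selects whichever of $0$ and $\theta_1$ is closer to the estimate, and note that $|\theta_1|/2\ge A^2/4$. ∎

### A.2 A Phase with One Scale

Let $\mathcal Q_j$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^{-j}$. A cube $Q$ has center $c_Q$, and $3Q$ denotes the concentric cube with three times its side. Fix a smooth function $\zeta$ that equals one on $[-1/2,1/2]^d$ and is supported in $(-3/2,3/2)^d$. For $Q\in\mathcal Q_j$ put $\zeta_Q(x)=\zeta(2^j(x-c_Q))$. Then $\zeta_Q=1$ on $Q$ and $\zeta_Q=0$ outside $3Q$. Fix $J\ge1$ and write $\Delta=2^{-J}$.

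The following lemma is a version of the classical Hölder construction.

**Lemma 2.** *There is a random $\Theta$ with $\|\cos\Theta\|_{(p)}\le C\Delta^{-p}$ and $I_k\le(Ck\Delta^{d/2})^k$ for all $k$.*

*Proof.* Take $\Theta=\sum_{Q\in\mathcal Q_J}\xi_Q\zeta_Q$, with $\xi_Q$ independent and uniform on $[-\pi,\pi]$. The norm bound follows from bounded overlap and the chain rule.

Join two of the points $x_1,\dots,x_k$ if their cubes coincide or touch. If $x_i\in Q$ is an isolated vertex, the characteristic function contains the factor $\mathbb Ee^{\mathrm iz_i\xi_Q}=0$. If no vertex is isolated, take the smaller color class in a two-coloring of a spanning forest. It has at most $k/2$ points, and every other point is joined to one of them. A union bound over this set gives
$$
I_k\le2^k\min\{1,3^dk\Delta^d\}^{k/2}\le(Ck\Delta^{d/2})^k. \qquad ∎
$$

### A.3 A Phase with Many Scales

The next lemma is the main step. Multiscale priors were used for detecting paths by Arias-Castro et al. (2008). Integrating a characteristic function one point at a time is in the spirit of local nondeterminism (Berman, 1973).

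Let $a=\max\{p,2\}$, and define
$$
\rho_j:=\big(\Delta^{a-2}2^{j(p-2)}\big)^{1/2}\quad(0\le j\le J),\qquad\Lambda:=\sum_{j=0}^J\rho_j .
$$
The $\rho_j$ form a geometric sequence whose largest term is one. Hence $1\le\Lambda\le C$ if $p\ne2$, and $\Lambda=J+1$ if $p=2$.

**Lemma 3.** *There is a random $\Theta$ with $\|\Theta\|_{(p)}\le C\Delta^{-a}$ and $I_k\le(Ck\Lambda^{d+1}\Delta^d)^k$ for all $k$.*

*Proof.* Let $\xi_Q$ be independent and uniform on $[-1,1]^d$, and put
$$
\Theta(x)=\sum_{j=0}^J\lambda_j\sum_{Q\in\mathcal Q_j}\zeta_Q(x)\,\xi_Q^\top(x-c_Q),\qquad\lambda_j:=\frac{2^{-j}}{\Delta^2\Lambda\rho_j}.
$$
By scaling and bounded overlap, level $j$ has Hölder norm at most $C\lambda_j2^{j(p-1)}=C\Delta^{-a}\rho_j/\Lambda$. Summing over $j$ proves the norm bound.

Let $\Psi(y)=\prod_{l=1}^d(\sin y_l/y_l)^2$, so that $0\le\Psi\le1$ and $\int_{\mathbb R^d}\Psi=\pi^d$. For $z\in\{\pm1,\pm2\}^k$, independence gives
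$$
\Big|\mathbb E e^{\mathrm i\sum_iz_i\Theta(x_i)}\Big|^2=\prod_{j=0}^J\prod_{Q\in\mathcal Q_j}\Psi\Big(\lambda_j\sum_{i=1}^kz_i\zeta_Q(x_i)(x_i-c_Q)\Big).\tag{5}
$$

*Step 1: selecting factors.* Fix $Q_1,\dots,Q_k\in\mathcal Q_J$, and restrict each $x_i$ to $Q_i$. Let $Q_i^{(j)}$ be the cube in $\mathcal Q_j$ that contains $Q_i$. Define $j_i$ as the smallest $j\le J$ for which $3Q_i^{(j)}$ contains none of $Q_1,\dots,Q_{i-1}$. Set $j_i=J+1$ if there is no such $j$. Note that $j_i$ depends only on $Q_1,\dots,Q_i$.

If $j_i\le J$, let $\Psi_i$ be the factor of (5) indexed by $Q_i^{(j_i)}$. Otherwise let $\Psi_i=1$. The selected cubes are distinct, because $Q_i^{(j_i)}$ contains $Q_i$ and none of its predecessors. So (5) is at most $\prod_i\Psi_i$.

*Step 2: integration.* By the choice of $j_i$, the factor $\Psi_i$ does not depend on $x_1,\dots,x_{i-1}$. If $j_i\le J$, the relevant cutoff equals one at $x_i$, so
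$$
\Psi_i=\Psi\big(\lambda_{j_i}z_ix_i+y_i\big),
$$
where $y_i$ depends only on $x_{i+1},\dots,x_k$. Integrate over $x_1$, then $x_2$, and so on. At step $i$, the only remaining factor that involves $x_i$ is $\Psi_i$. Whatever the later points are, its integral is at most $\omega_{j_i}$, where
$$
\omega_j:=(\pi/\lambda_j)^d\quad(j\le J),\qquad\omega_{J+1}:=\Delta^d .
$$
Hence the integral of (5) over $Q_1\times\dots\times Q_k$ is at most $\prod_i\omega_{j_i}$.

*Step 3: counting.* Fix $Q_1,\dots,Q_{i-1}$. If $j_i=j\ge1$, then $Q_i^{(j-1)}$ coincides with or touches $Q_l^{(j-1)}$ for some $l<i$. So at most $6^dk(2^{-j}/\Delta)^d$ choices of $Q_i$ have $j_i=j$. The same bound holds trivially for $j=0$. Since $2^{-j}/(\Delta\lambda_j)=\Delta\Lambda\rho_j$,
$$
\sum_{Q_i\in\mathcal Q_J}\omega_{j_i}\le6^dk\Big\{\sum_{j=0}^J(\pi\Delta\Lambda\rho_j)^d+\Delta^d\Big\}\le Ck\Lambda^{d+1}\Delta^d .
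$$
Summing $\prod_i\omega_{j_i}$ over $Q_k$, then $Q_{k-1}$, and so on, completes the proof. ∎

**Proof of Theorem 1.** Checking the cases $p\le1$, $1\le p\le2$ and $p\ge2$ shows that
$$
\tau=\min\{2p^*,\,aq\}.
$$
It therefore suffices to prove a lower bound for each of these two exponents, and the bound $n^{-1/2}$.

*The exponent $aq$.* Take $\Theta$ from Lemma 3, and put
$$
\delta=c_1\Delta^a,\qquad h=\delta\Theta,\qquad A=c_2\delta^q,\qquad g(y)=A\cos(y/\delta).
$$
For small $c_1,c_2$ we have $\|h\|_{(p)}\le B$ and $\|g\|_{(q)}\le B$, so $A\cos\Theta=g\circ h\in\mathcal C(p,q)$. Let $n'=n$ if $p\ne2$, and $n'=n\log^{d+1}n$ if $p=2$. Choose $\Delta\asymp(n')^{-1/(2aq+d)}$. Then $nA^2\Lambda^{d+1}\Delta^d\le Cc_2^2$, so Lemma 1 applies when $c_2$ is small. It gives a lower bound of order $A^2\asymp(n')^{-2aq/(2aq+d)}$.

*The exponent $2p^*$.* Take $\Theta$ from Lemma 2, and put $\delta=c_1\Delta^p$, $h=\delta\cos\Theta$ and $A=c_2\delta^{\min\{q,1\}}$. Let $g(y)=Ay/\delta$ on $[-\delta,\delta]$. If $q\le1$, extend $g$ by constants. If $q>1$, extend it as $c_2y$ times a fixed smooth cutoff. For small $c_1,c_2$ we again have $A\cos\Theta=g\circ h\in\mathcal C(p,q)$. With $\Delta\asymp n^{-2/(4p^*+d)}$ we get $nA^2\Delta^{d/2}\le Cc_2^2$. Lemma 1 gives a lower bound of order $n^{-4p^*/(4p^*+d)}$.

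*The parametric rate.* Compare $P_0$ with the law (4) in which $F=0$ and $G\equiv1/(2\sqrt n)$. This law has coefficient $1/(2\sqrt n)$, and the chi-square divergence is $(1+1/(4n))^n-1\le1$. Conclude as in Lemma 1. ∎

## B Proof of Theorem 2

Two standard consequences of Assumption 1 are used below.

- **(M1)** The joint law of $k$ observations spaced at least $b$ periods apart is within $k\beta(b)$ of the i.i.d. law in total variation (Eberlein, 1984, Lemma 2).
- **(M2)** If $|\phi|\le K$, then $\operatorname{Var}(n^{-1}\sum_t\phi(Z_t))\le CK^2/n$. This holds because the lag $j$ covariance is at most $4K^2\beta(j)$ in absolute value.

The proof needs one statistical lemma and one approximation lemma.

### B.1 Estimating the Norm of a Projection

The subspaces used below need not have bounded orthonormal bases. The next lemma deals with this by combining median-of-means with trimming, the latter in the manner of Lugosi and Mendelson (2021).

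**Lemma 4.** *Let $(X_i,R_i)$, $i\le2M$, be i.i.d., with $X_i$ uniform, $|R_i|\le1$ and $\mathbb E[R_i\mid X_i]=f(X_i)$. Let $U\subset L^2$ be a subspace of dimension at most $N$, and put $s=\|\Pi_Uf\|$. Let $k\ge\log M$ be a positive integer with $K:=\lceil8k+24k\log(M+1)\rceil\le M$. There is a statistic $T_U\ge0$ such that*
$$
\mathbb P\big(T_U>s^2+4s\sqrt{k/M}\big)\le3e^{-k},\tag{6}
$$
$$
\mathbb E(s^2-T_U)_+\le C\sqrt{\log M}\,\Big\{s\sqrt{k/M}+\sqrt{(N+k)k}\big/M\Big\}.\tag{7}
$$

*Proof.* Fix an orthonormal basis $(e_l)$ of $U$, and put $\Phi(x)=\sum_le_l(x)e_l$. Then $\langle\Phi(x),e\rangle=e(x)$ for $e\in U$, and $\mathbb E\|\Phi(X_1)\|^2\le N$. For each $S\subset\{1,\dots,M\}$ with $|S|\le3k$, let
$$
\phi_S=\frac1M\sum_{i\le M,\ i\notin S}R_i\Phi(X_i).
$$
There are at most $(M+1)^{3k}$ such sets.

Form $K$ blocks of size $\lfloor M/K\rfloor$ from the second half of the sample. Let $\hat\mu_S$ be the median of the block means of $R_i\phi_S(X_i)$, and let $\rho=\sqrt{8K/M}$. Given the first half, Chebyshev's inequality shows that each block mean is within $\rho\|\phi_S\|$ of $\langle\phi_S,f\rangle$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-K/8}$. Thus the event
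$$
\mathcal E=\big\{|\hat\mu_S-\langle\phi_S,f\rangle|\le\rho\|\phi_S\|\ \text{ for all }S\big\}
$$
has probability at least $1-e^{-k}$. Define
$$
T_U=\Big(\min_S\big\{\hat\mu_S-\rho\|\phi_S\|\big\}\Big)_+ .
$$
Let $w_i=R_i(\Pi_Uf)(X_i)$. Then $\mathbb Ew_i=s^2$, $\mathbb Ew_i^2\le s^2$, and $\langle\phi_S,f\rangle=M^{-1}\sum_{i\le M,\,i\notin S}w_i$.

*Proof of (6).* On $\mathcal E$ we have $T_U\le\langle\phi_S,f\rangle_+$ for every $S$. This settles the case $s=0$. For $s>0$, put $\lambda=s\sqrt{M/k}$ and $S^*=\{i\le M:|w_i|>\lambda\}$. The count $|S^*|$ is binomial with mean at most $k$, so it exceeds $3k$ with probability at most $e^{(e-1)k-3k}\le e^{-k}$.

The variables $w_i\mathbf 1\{|w_i|\le\lambda\}$ have mean at most $s^2+s^2/\lambda=s^2+s\sqrt{k/M}$. By Bernstein's inequality, their average exceeds its mean by more than $3s\sqrt{k/M}$ with probability at most $e^{-k}$. Taking $S=S^*$ proves (6).

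*Proof of (7).* On $\mathcal E$, the Cauchy–Schwarz inequality gives
$$
T_U\ge\frac1M\sum_{i\le M}w_i-\sqrt{\frac{3k}M}\Big(\frac1M\sum_{i\le M}w_i^2\Big)^{1/2}-2\rho\max_S\|\phi_S\| .
$$
Since $s\le1$, it follows that
$$
\mathbb E(s^2-T_U)_+\le Cs\sqrt{k/M}+2\rho\,\mathbb E\max_S\|\phi_S\|+e^{-k}.\tag{8}
$$
We have $\mathbb E\|\phi_\emptyset\|\le s+\sqrt{N/M}$. With $\lambda'=\sqrt{M/k}$,
$$
M\max_S\|\phi_S-\phi_\emptyset\|\le3k\lambda'+\sup_{e\in U,\ \|e\|\le1}\ \sum_{i\le M}\big(|e(X_i)|-\lambda'\big)_+ .
$$
Each summand has mean at most $1/\lambda'$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected supremum of the centered sum is at most $C\,\mathbb E\|\sum_i\sigma_i\Phi(X_i)\|\le C\sqrt{MN}$, where the $\sigma_i$ are independent signs. Hence
$$
\mathbb E\max_S\|\phi_S\|\le s+C\sqrt{(N+k)/M}.
$$
Substitute this into (8), and use $\rho\le C\sqrt{k\log M/M}$ and $e^{-k}\le1/M$. ∎

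### B.2 Decomposition into Frequency Bands

**Lemma 5.** *Let $p\le d$ and $q\le2$, and let $J$ satisfy $2^{Jq}\le n$. For $0\le j\le J$ put $\eta_j=2^{-j-(J-j)q}$. There are finite families $\mathcal V_0,\dots,\mathcal V_J$ of subspaces of $L^2$ with*
$$
\log|\mathcal V_j|\le C2^{jd/p}\log^2n,\qquad\dim V\le C\eta_j^{-d/p}\log^{d+1}n\quad(V\in\mathcal V_j),
$$
*such that every $f\in\mathcal C(p,q)$ admits a choice of $V_j\in\mathcal V_j$ satisfying*
$$
\operatorname{dist}(f,V_0+\dots+V_j)\le C2^{-jq}\log n\qquad(0\le j\le J).
$$

*Proof.* Write $f=g\circ h$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Put $g_0=g*\varphi_1$, and $g_j=g*(\varphi_{2^{-j}}-\varphi_{2^{1-j}})$ for $j\ge1$. Because $q\le2$, at each $y_0$ the function $g$ differs from an affine function by at most $C|y-y_0|^q$. Gaussian convolution preserves affine functions, so
$$
\Big\|g-\sum_{i\le j}g_i\Big\|_\infty\le C2^{-jq}.\tag{9}
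$$
Each $g_j$ is entire, and $|\varphi_\sigma(x+\mathrm iy)|=e^{y^2/(2\sigma^2)}\varphi_\sigma(x)$. For $j\ge1$ the kernel defining $g_j$ annihilates affine functions, and by analytic continuation it does so at complex arguments too. Subtracting the affine approximation of $g$ at $\operatorname{Re}z$ gives
$$
|g_j(z)|\le C2^{-jq}\qquad\text{for }|\operatorname{Im}z|\le4\cdot2^{-j}.\tag{10}
$$
For $j=0$, (10) follows from the boundedness of $g$. Cauchy's estimate then gives $|g_j'|\le C2^{j(1-q)}$ on $\mathbb R$.

Fix $j$. A subspace in $\mathcal V_j$ is indexed by two objects.

The first is a function $\tilde h$ with values in $2^{-j}\mathbb Z\cap[-B-1,B+1]$ and with $|h-\tilde h|\le2^{-j}$ on $[0,1]^d$. It is obtained by rounding an element of a $2^{-j-1}$-net of the Hölder ball. At most $\exp(C2^{jd/p})$ such functions are needed (van der Vaart and Wellner, 1996, Theorem 2.7.1).

The second is a table of polynomials $P_y$, one for each of the $O(2^j)$ grid values $y$. Expand $g_j(z)$ in powers of $2^{j-1}(z-y)$. By (10), the $l$th coefficient is at most $C2^{-l}$ in absolute value. Truncate at degree $r=\lceil\log_2n\rceil$, and round the coefficients to multiples of $n^{-2}$. The resulting polynomial satisfies
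$$
|g_j(z)-P_y(z)|\le C/n\qquad\text{for }|z-y|\le2^{1-j}.
$$
At most $\exp(C2^j\log^2n)$ tables can arise. Since $p\le d$, the number of pairs of objects obeys the stated bound.

Given such a pair, let $a_l(x)$ be the coefficient of $z^l$ in $P_{\tilde h(x)}(z)$. Take a fixed grid of $O(\eta_j^{-d/p})$ cubes, fine enough that the piecewise Taylor polynomial $\bar h$ of any admissible $h$ satisfies $|h-\bar h|\le\eta_j$. Let $V_j$ be spanned by the products $a_l\psi$, where $l\le r$ and $\psi$ is piecewise polynomial of degree at most $r\lceil p\rceil$ on this grid. This space depends only on the pair, and its dimension is as stated.

The function $x\mapsto P_{\tilde h(x)}(\bar h(x))=\sum_la_l(x)\bar h(x)^l$ belongs to $V_j$. Since $|\bar h-\tilde h|\le\eta_j+2^{-j}\le2^{1-j}$, it differs from $g_j\circ h$ by at most
$$
C2^{j(1-q)}\eta_j+C/n\le C2^{-Jq}.
$$
Sum over the bands, and use (9) and $J\le C\log n$. ∎

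**Proof of Theorem 2.** Let $R_t$ be one of $D_t$, $(D_t+Y_t)/2$ and $(D_t-Y_t)/2$, and let $f$ be its regression function. It suffices to estimate $\|f\|^2$ at the claimed rate. Indeed, polarization then gives an estimate of $\langle m_0,\ell_0\rangle$, and by (M2) sample means estimate $\mathbb E[D_tY_t]$ and $\mathbb E[D_t^2]$ at rate $n^{-1/2}$. Define $\tilde\theta$ by substituting these estimates into (3), with the denominator truncated below at $\nu$.

*Step 1: a coarse component.* Let $W_{-1}$ be the space of step functions on $N_*\asymp n^{1/5}$ congruent cubes. The function $f$ is Hölder continuous with a fixed positive exponent, so $\operatorname{dist}(f,W_{-1})\le Cn^{-\gamma}$ for some $\gamma>0$.

Let $\hat f_*$ be the estimate of $f_*=\Pi_{W_{-1}}f$ that replaces each orthonormal coefficient by its full-sample mean. By (M2), $\mathbb E\|\hat f_*-f_*\|^2\le CN_*^2/n$. Also, $\langle\hat f_*-f_*,f_*\rangle$ is a centered average of the bounded variables $R_tf_*(X_t)$. Therefore
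$$
\|\hat f_*\|^2=\|f_*\|^2+O_P(n^{-1/2}).\tag{11}
$$

*Step 2: the estimator for $p>2$.* If $q>2$, replace $q$ by 2 and enlarge $B$, which leaves $\tau$ unchanged. Thus $q\le2$ and $\tau=pq$. Choose $2^J\asymp n^{p/(2pq+d)}$, so that
$$
2^{-2Jq}\asymp2^{Jd/p}/n\asymp r_n .
$$
Take the families of Lemma 5, and replace each $\mathcal V_j$ by the family of sums of two of its members. The conclusions of the lemma then apply to $f$, which is a bounded linear combination of $m_0$ and $\ell_0$.

For a sequence $\mathbf V=(V_0,\dots,V_J)$, put $W_j=W_{j-1}+V_j$, and let $U_j$ be the orthogonal complement of $W_{j-1}$ in $W_j$. For a large constant $C$, define
$$
N_j=C\eta_j^{-d/p}\log^{d+1}n,\qquad k_j=\lceil C2^{jd/p}\log^2n\rceil,\qquad b_j=C\min\{n^{-\gamma},2^{-jq}\log n\}.
$$
Then $\dim U_j\le N_j$. The space $U_j$ depends only on $V_0,\dots,V_j$, so it takes at most $e^{k_j}/n$ values. For the sequence $\mathbf V^*$ that Lemma 5 assigns to $f$,
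$$
\|\Pi_{U_j^*}f\|\le\operatorname{dist}(f,W_{j-1}^*)\le b_j,\qquad\operatorname{dist}(f,W_J^*)^2\le Cr_n\log^2n.\tag{12}
$$

Retain every $\lceil\log^2n\rceil$th observation, to obtain $2M\asymp n/\log^2n$ observations. By (M1), treating them as i.i.d. changes probabilities by $o(1)$. Compute $T_{U_j}$ from them with $k=k_j$. The conditions of Lemma 4 hold for large $n$. The estimator of $\|f\|^2$ is
$$
\|\hat f_*\|^2+\hat S,\qquad\hat S:=\max_{\mathbf V}\sum_{j=0}^J\min\{T_{U_j},b_j^2\}.
$$

*Step 3: its error.* By (6) and a union bound, with probability tending to one, every $U_j$ satisfies
$$
\min\{T_{U_j},b_j^2\}\le\|\Pi_{U_j}f\|^2+4b_j\sqrt{k_j/M}.
$$
(When $\|\Pi_{U_j}f\|>b_j$, this is immediate.) The spaces $W_{-1},U_0,\dots,U_J$ are orthogonal, so on this event
$$
\hat S\le\|f\|^2-\|f_*\|^2+4\sum_jb_j\sqrt{k_j/M}.
$$
In the other direction, evaluating at $\mathbf V^*$ and using (12) gives
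$$
\hat S\ge\|f\|^2-\|f_*\|^2-Cr_n\log^2n-\sum_j\big(\|\Pi_{U_j^*}f\|^2-T_{U_j^*}\big)_+ .
$$
By (7), Markov's inequality and (11), the error of the estimator is
$$
O_P\bigg(n^{-1/2}+\log^Cn\,\Big[r_n+\sum_{j=0}^J\Big\{b_j\sqrt{\frac{k_j}n}+\frac{\sqrt{(N_j+k_j)k_j}}n\Big\}\Big]\bigg).\tag{13}
$$

*Step 4: evaluating (13).* Since $q\le2$,
$$
\eta_j2^{-j}=2^{-2j-(J-j)q}\ge2^{-2J}.
$$
Hence, in every band,
$$
\sqrt{(N_j+k_j)k_j}\big/n\lesssim 2^{Jd/p}n^{-1}\log^Cn\asymp r_n\log^Cn .
$$
For the remaining term, put $\lambda=d/(2pq)$. If $\lambda\ge1$, then
$$
b_j\sqrt{k_j/n}\lesssim2^{jq(\lambda-1)}n^{-1/2}\log^2n\le2^{Jq(\lambda-1)}n^{-1/2}\log^2n\asymp r_n\log^2n .
$$
If $\lambda<1$, bound the minimum in $b_j$ by a weighted geometric mean. This gives
$$
b_j\sqrt{k_j/n}\lesssim n^{-1/2-\gamma(1-\lambda)}\log^2n .
$$
There are $O(\log n)$ bands, so in both cases (13) is $O_P(n^{-1/2}+r_n\log^Cn)$.

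*Step 5: the case $p\le2$.* Here $g\circ h$ has bounded Hölder norm of order $s=\min\{p,q,pq\}=\tau/2$. This follows from the chain rule if $p,q>1$, and by composing moduli of continuity otherwise.

Use a single level, $J=0$, with a single space $V_0$ of piecewise affine functions on a regular grid, of dimension $N_0\asymp n^{2d/(4s+d)}$. Take $k_0=\lceil\log n\rceil$ and $b_0=Cn^{-\gamma}$. Then
$$
\operatorname{dist}(f,V_0)^2\lesssim N_0^{-2s/d}\asymp\sqrt{N_0}/n\asymp r_n .
$$
Step 3 applies without change, and (13) again has the required order. ∎

## C Proof of Proposition 1

*Approximation.* Kohler and Langer (2021, Theorem 2(a)) show the following. If $\phi:\mathbb R^k\to\mathbb R$ has $\|\phi\|_{(s)}\le B$, then on any fixed cube it is uniformly within $O(M^{-2s})$ of a ReLU network with depth $O(\log M)$ and width $O(M^k)$.

Apply this to $h$ and to $g$, compose the two networks, and clip the output to $[-1,1]$. Since $p\le d$, both $m_0$ and $\ell_0$ are uniformly within
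$$
C\big(H_n^{-2p^*/d}+H_n^{-2q}\big)\le C\epsilon_n
$$
of elements of $\mathcal F_n$.

*Concentration.* A ReLU class with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). By Anthony and Bartlett (1999, Theorem 12.2), the values of $\mathcal F_n$ at any $n$ points therefore have a $1/n$-net in the maximum norm of log-cardinality at most $\Gamma=CH_n^2\log^4n$.

Let $\xi_t$ be $D_t-m_0(X_t)$ or $Y_t-\ell_0(X_t)$, and let $\mu$ be $m_0$ or $\ell_0$. Split the sample into residue classes modulo $b=\lceil\log^2n\rceil$. By (M1), each class $I$ may be treated as i.i.d., at a total cost in probability of $O(n\beta(b))=o(1)$.

Conditionally on the covariates in $I$, the $\xi_t$ are independent, centered and bounded. Hoeffding's inequality on the net shows that, with probability at least $1-1/n$,
$$
\Big|\sum_{t\in I}\xi_t(f-\mu)(X_t)\Big|\le C\Big(\Gamma\sum_{t\in I}(f-\mu)^2(X_t)\Big)^{1/2}+C\Gamma\qquad\text{for all }f\in\mathcal F_n .
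$$
Put $\delta_n=b\Gamma/n\asymp\epsilon_n^2\log^6n$. Summing over the classes and using the Cauchy–Schwarz inequality, with probability tending to one,
$$
|\langle\xi,f-\mu\rangle_n|\le C\big(\sqrt{\delta_n}\,\|f-\mu\|_n+\delta_n\big)\qquad\text{for all }f\in\mathcal F_n.\tag{14}
$$

*Expansion.* Write $e_m=\hat m-m_0$ and $e_\ell=\hat\ell-\ell_0$. Let $\bar m\in\mathcal F_n$ be the approximation of $m_0$ found above. Approximate minimization gives
$$
\|e_m\|_n^2\le\|\bar m-m_0\|_n^2+2\langle v,e_m\rangle_n-2\langle v,\bar m-m_0\rangle_n+O_P(\epsilon_n^2).
$$
By (14), $\|e_m\|_n^2=O_P(\delta_n)$. The same argument applies to $e_\ell$. Since $u_t=Y_t-\ell_0(X_t)-\theta_0v_t$ and $|\theta_0|\le1/\nu$, a further use of (14) yields
$$
(\hat\theta-\theta_0)\,\|v-e_m\|_n^2=\langle v-e_m,\ u-e_\ell+\theta_0e_m\rangle_n=\langle v,u\rangle_n+O_P(\delta_n).
$$
By (M2) and (14), $\langle v,u\rangle_n=O_P(n^{-1/2})$ and $\|v-e_m\|_n^2=\mathbb E[v_t^2]+O_P(n^{-1/2}+\delta_n)$. Dividing completes the proof. ∎

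## References

Anthony, M. and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Arias-Castro, E., E. J. Candès, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Annals of Statistics* 36.

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal* 23.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Bradic, J., V. Chernozhukov, W. K. Newey and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

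Brown, C. (2024a). Inference in partially linear models under dependent data with deep neural networks. arXiv:2410.22574.

Brown, C. (2024b). Statistical properties of deep neural networks with dependent data. arXiv:2410.11113.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. *Statistics & Probability Letters* 2.

Engle, R. F., C. W. J. Granger, J. Rice and A. Weiss (1986). Semiparametric estimates of the relation between weather and electricity sales. *Journal of the American Statistical Association* 81.

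Farrell, M. H., T. Liang and S. Misra (2021). Deep neural networks for estimation and inference. *Econometrica* 89.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Juditsky, A. B., O. V. Lepski and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. *Annals of Statistics* 37.

Kohler, M. and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics* 49.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

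Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics* 49.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
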